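# The Exact Value of Human Response Time in Preference-based Linear Bandits with Lottery Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Response times reveal how strongly a person prefers one option to another, and on a fixed set of queries they can make utility estimation exponentially more accurate. We ask how much time they save when queries are chosen optimally. We study best-arm identification with $d\ge2$ features under the drift-diffusion model with any symmetric, continuous, nonincreasing boundary, and we let the choice-only learner compare lotteries over the options. In the limit of high confidence and hard instances, the largest speed-up from response times is exactly $(2-2/d)\kappa$, where $\kappa\in[1,\pi/2]$ depends only on the boundary. It is therefore below $2$ in the EZ diffusion model and below $\pi$ for every such boundary. The same constant holds against a learner that sees the entire evidence trajectory, and it is attained by a choice-only algorithm that does not know the boundary. For large fixed budgets and a known boundary, we show that choices between lotteries can simulate any response-time algorithm in about $4\kappa$ times its budget, up to a slight rescaling of the utilities and a slight loss in the error exponent. Without lotteries, the speed-up can be exponential in the preference strength.

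## 1 Introduction

Interactive systems often learn preferences from binary choices. A choice indicates which option is better, but it says little about the margin once that margin is large. Li et al. [1] recovered this missing information from response times. They derived an estimator from the EZ diffusion model, used it for best-arm identification under a time budget, and observed substantial gains in simulation. Later work obtained finite-sample guarantees [2, 3] and showed that, for passively sampled queries, response times reduce an exponential dependence on preference strength to a polynomial one [2].

These results compare particular estimators on given queries. An interactive learner, however, can respond to uninformative answers by asking something else. Li et al. consider this remedy and raise two objections: people answer slowly when they are nearly indifferent, and the learner does not know in advance where indifference lies. This leaves the basic question open. *How much faster is the best learner with response times than the best learner without them?*

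We answer this question for learners that may compare *lotteries*. Consider a retailer whose customer always accepts two different products when each is offered against nothing. These choices do not rank the products. The retailer can instead offer the first with probability $p$ against the second with probability $1-p$, and adjust $p$ until the customer is indifferent. We show that such comparisons are the most informative ones per second, and that they can be located at a cost logarithmic in the preference strength.

They still lose information in two ways. First, a choice at indifference carries a fraction $1/\kappa$ of the information in the evidence behind it. We prove that $1\le\kappa\le\pi/2$ for every collapsing boundary. Second, restricting an experimental design to indifference costs a geometric factor of at most $2-2/d$. We prove that there is no further first-order loss, and that both losses can occur together. **For hard instances at high confidence, the largest speed-up from response times over choices between lotteries is exactly $(2-2/d)\kappa$.** It does not grow with the preference strength, and it does not improve if the learner observes the whole decision process. To our knowledge, this is the first sharp comparison of optimal adaptive learners with and without response times.

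Section 2 defines the model and the learners. Section 3 bounds the two losses and shows how to locate indifference. Section 4 presents the choice-only algorithm. Section 5 proves the exact constant, an exponential separation without lotteries, and a reduction for fixed budgets. Section 6 discusses limitations. Appendix A reviews related work, and Appendix B contains the proofs.

*Nomenclature*: We write $\|\xi\|_A^2=\xi^\top A\xi$ and $\|\xi\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top\xi|$. For nonnegative weights $w$ on finitely many queries, $A(w)=\sum_qw_qqq^\top$ and $|w|=\sum_qw_q$. A *design* is a set of weights with $|w|=1$. The letter $C$ denotes universal constants that may change between occurrences. We set $\Gamma=2-2/d$.

## 2 Problem setting and preliminaries

**Preference-based bandits with lottery queries.** Let $d\ge2$. There is a finite set of arms $\mathcal Z\subset\mathbb R^d$ and a finite set $\mathcal X$ of queries, which are differences of arms and span $\mathbb R^d$. Arm $z$ has utility $z^\top\theta^*$, and the best arm $z^*$ is unique. The *lottery queries* are
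$$\mathcal Q=\Big\{\sum_{x\in\mathcal X}\alpha_xx:\ \sum_x|\alpha_x|\le1\Big\}.$$
Such a query compares two lotteries. With probability $|\alpha_x|$ they pay the two sides of $x$, swapped if $\alpha_x<0$. With the remaining probability they pay the same outcome. The difference in expected utility for $q\in\mathcal Q$ is $q^\top\theta^*$.

**Human choices and response times.** A *collapsing boundary* is a continuous nonincreasing function $b:[0,\infty)\to[0,\infty)$ with $b(0)>0$. Each query first takes a non-decision time $t_{\rm nd}\ge0$. For a query with utility difference $u$, evidence then follows $E_\tau=u\tau+W_\tau$, where $W$ is a fresh standard Brownian motion. The decision time and the choice are
$$t=\inf\{\tau:|E_\tau|\ge b(\tau)\},\qquad c=\operatorname{sgn}(E_t).$$
The constant boundary $b\equiv a$ is the EZ diffusion model of [1]. Collapsing boundaries also arise from optimal deliberation [4]. Define
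$$\psi(u)=\mathbb E_u[c],\qquad T(u)=\mathbb E_u[t],\qquad T_0=T(0),\qquad \beta=\mathbb E_0|E_t|,\qquad \kappa=T_0/\beta^2 .$$
We write $\bar t=t_{\rm nd}+T_0$ for the mean response time at indifference.

**Learners.** We compare three classes.

- A *response-time learner* (RT) asks queries in $\mathcal X$ and observes $(c,t)$, as in [1].
- A *choice-only learner* (CH) asks queries in $\mathcal Q$ and observes only $c$. It has no clock.
- A *trajectory learner* (TR) asks queries in $\mathcal Q$ and observes the entire evidence path.

The last class contains the other two, and it covers any noisy measurement of the evidence path. All learners may randomize and may know $b$ and $t_{\rm nd}$. All pay $t_{\rm nd}+t$ seconds per query.

**Learning objectives.** With a *fixed budget* $B$, a learner errs unless it recommends $z^*$ by time $B$. With *fixed confidence*, it must be $\delta$-correct: for every $\theta$ with a unique best arm, it recommends another arm with probability at most $\delta$. The *time complexity* of a class at $\theta^*$ is the infimum of all $H$ such that some family of $\delta$-correct learners in the class stops by time $H\log(1/\delta)$ with probability tending to one as $\delta\to0$. We denote it by $H_{\rm RT}$, $H_{\rm CH}$ or $H_{\rm TR}$.

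Let $\operatorname{Alt}(\theta)$ be the closed cone of parameters under which the best arm of $\theta$ is not uniquely best. The usual hardness of a linear bandit [5, 6] is $\rho(\theta)$, where
$$\frac1{\rho(\theta)}=\max_{\lambda}\ \inf_{\theta'\in\operatorname{Alt}(\theta)}\|\theta-\theta'\|^2_{A(\lambda)}\tag{1}$$
and $\lambda$ ranges over designs on $\mathcal X$. Our benchmark is
$$H^*=2\rho(\theta^*)\,\bar t/T_0.$$

## 3 Utility estimation

This section studies what choices can estimate when the queries are well chosen. Section 3.1 treats a single query, Section 3.2 treats a design, and Section 3.3 removes the need to know $\theta^*$.

### 3.1 Information in a choice

The pair $(c,t)$ determines $E_t=c\,b(t)$. By Girsanov's theorem it is sufficient for the evidence path, and its Fisher information about $u$ is $T(u)$. The Fisher information of the choice alone is $I(u)=\psi'(u)^2/(1-\psi(u)^2)$.

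**Theorem 3.1 (Choices under a collapsing boundary).** *For every collapsing boundary, the following hold.*

*(a) $1\le\kappa\le\pi/2$. Constant boundaries have $\kappa=1$, and $\kappa\to\pi/2$ for $b(\tau)=M(1-\tau)_+$ as $M\to\infty$.*

*(b) $\psi$ is odd and continuously differentiable, $\psi'>0$, and $|\psi(u)-\beta u|\le|\beta u|^3$ for all $u$.*

*(c) $I(u)/T(u)\le1/\kappa$, with equality at $u=0$, and $I(u)/T(u)\to0$ as $|u|\to\infty$.*

The proof is in Appendix B.1. Li et al. [1, Appendix B.3] conjecture that response times complement choices for strong preferences beyond the EZ model. Part (c) confirms this for all collapsing boundaries. It also answers their first objection. Since $T(u)\le T_0$ (Lemma B.1), it gives
$$\frac{I(u)}{t_{\rm nd}+T(u)}\le\frac{I(0)}{\bar t}.$$
Choices at indifference are the slowest, but they are the most informative per second.

### 3.2 Balanced designs

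Rescaling $\theta$ does not change the best arm. For a design $\lambda$ with $A=A(\lambda)$ and $\theta^\top A\theta>0$, the information about the *direction* of $\theta$ is the Schur complement
$$S=A-\frac{A\theta\theta^\top A}{\theta^\top A\theta},\qquad \xi^\top S\xi=\min_{s\in\mathbb R}\|\xi-s\theta\|_A^2 .$$
We call a query $q$ *balanced* for $\theta$ if $q^\top\theta=0$.

**Theorem 3.2 (Balancing a design).** *For every such $\lambda$ on $\mathcal X$ and $\theta$, there is a design $\nu$ on balanced lottery queries with $\Gamma A(\nu)\succeq S$. Each of its queries mixes at most two queries of $\pm\mathcal X$.*

The proof, in Appendix B.2, is constructive. Thus any design, however strong its preferences, can be moved to indifference while keeping more than half of the directional information in its design matrix.

### 3.3 Locating indifference

Set $\phi=\beta\theta^*$ and $f(v)=\psi(v/\beta)$. The mean choice for a query $q$ is $f(q^\top\phi)$. By Theorem 3.1(b),
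$$f\text{ is odd and increasing},\qquad |f(v)-v|\le|v|^3.\tag{2}$$
Our choice-only estimator uses nothing else about the boundary. Let $U=\|\phi\|_{\mathcal X}$ be the largest preference strength. We call $\hat\phi$ *$\epsilon$-accurate* if there is a scalar $s$ with
$$\|\phi-s\hat\phi\|_{\mathcal X}\le\epsilon,\qquad |s-1|\le\epsilon^{2/3}.$$

**Theorem 3.3 (Choice-only estimation by bisection).** *Let $\epsilon,\alpha\in(0,1/2]$, $\bar U\ge3$ and $J=\lceil\log_2(600d\bar U/\epsilon)\rceil$. There is a choice-only procedure that does not know $b$, asks at most $Cd^3\epsilon^{-2}J\log(dJ/\alpha)$ lottery queries, and either abstains or returns $\hat\phi$. With probability at least $1-\alpha$, any returned $\hat\phi$ is $\epsilon$-accurate, and the procedure does not abstain if $U\le\bar U$.*

The proof is in Appendix B.3. This answers the second objection, since the cost of locating indifference is essentially logarithmic in the preference strength.

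## 4 Interactive learning algorithm

Algorithm 1 estimates $\phi$ at low confidence and then verifies the estimate at high confidence. Verification mainly asks lotteries on which the estimate predicts indifference, and checks that the answers are evenly split. The weights $w$ come from Lemma B.2. Typically they consist of the balanced version of an optimal design and one weak query that calibrates the scale.

> **Algorithm 1** Balance and Verify
>
> **Input:** $\mathcal Z$, $\mathcal X$, $\delta,\alpha\in(0,1)$, and $\eta\in(0,1/32]$. Set $j=0$.
>
> **For** $k=1,2,\dots$:
> 1. Run Theorem 3.3 with $\epsilon=2^{-k}$, $\bar U=2^{2^k}$ and failure probability $\alpha2^{-k-1}$. Go to the next $k$ if it abstains or $\hat\phi$ has no unique best arm.
> 2. Compute the weights $w$ of Lemma B.2 for $\hat\phi$. Go to the next $k$ if $|w|\epsilon^2>\eta^2$.
> 3. Increase $j$ by one, and set $n=2(1-16\eta)^{-2}\log(2^j/\delta)+8d^2/(\alpha\eta^2)$.
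> 4. Ask each query $q$ exactly $\lceil nw_q\rceil$ times. Let $\hat c_q$ be the mean choice.
> 5. If $\sum_qw_q(\hat c_q-q^\top\hat\phi)^2\le(8\eta)^2$, recommend the best arm of $\hat\phi$ and stop.

**Theorem 4.1 (Time used by Algorithm 1).** *For every collapsing boundary and every $t_{\rm nd}\ge0$, Algorithm 1 is $\delta$-correct and stops almost surely. With probability at least $1-\alpha$, its total time is at most*
$$\Big[(1+C\eta)\,\Gamma\kappa H^*+C\bar t\,(d/\eta+\eta^{-6})\Big]\log\frac2\delta+\frac{\bar tN_0}{\alpha},$$
*where $N_0$ does not depend on $\delta$ or $\alpha$ and is polynomial in $d$, $1/\eta$, $\rho(\phi)$ and $\log(2+U)$.*

The proof is in Appendix B.4. The algorithm knows neither $b$ nor $t_{\rm nd}$. Apart from $H^*$, the coefficient of $\log(2/\delta)$ does not depend on $\theta^*$ or on the number of arms. Taking $\alpha=\log(e/\delta)^{-1/2}$ gives, for every instance,
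$$H_{\rm CH}\le(1+C\eta)\,\Gamma\kappa H^*+C\bar t\,(d/\eta+\eta^{-6}).\tag{3}$$

## 5 The value of response times

### 5.1 Fixed-confidence best-arm identification

We first show that $H^*$ is the right benchmark.

**Theorem 5.1 (Time complexity with response times).** *For every instance and collapsing boundary,*
$$H^*\le H_{\rm TR}\le H_{\rm RT}\le2\rho(\theta^*)\max_{x\in\mathcal X}\Big(1+\frac{t_{\rm nd}}{T(x^\top\theta^*)}\Big).$$
*In particular, $H_{\rm RT}=H_{\rm TR}=H^*$ when $t_{\rm nd}=0$.*

The proof is in Appendix B.5. Define the *value of response times* as the largest speed-up on hard instances:
$$V(d,b)=\lim_{K\to\infty}\ \sup\Big\{\frac{H_{\rm CH}}{H_{\rm RT}}:\ \rho(\theta^*)\ge K\Big\}.$$
The supremum is over arm sets, query sets and parameters in $\mathbb R^d$, and over $t_{\rm nd}\ge0$.

**Theorem 5.2 (Exact value of response times).** *For every $d\ge2$ and every collapsing boundary,*
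$$V(d,b)=\Big(2-\frac2d\Big)\kappa .$$
*The value is unchanged if $H_{\rm TR}$ replaces $H_{\rm RT}$. It equals $2-2/d$ in the EZ diffusion model, and its supremum over all $d$ and $b$ is $\pi$.*

The upper bound follows from (3) and Theorem 5.1. The lower bound, proved in Appendix B.6, uses a retailer with $d$ equally attractive products and a bundle that is slightly better than each. It is approached as preferences become strong and $t_{\rm nd}\to0$.

With two features and a constant boundary, the value is $1$, so response times save nothing to first order. When $t_{\rm nd}=0$, we also have $H_{\rm RT}\le H_{\rm CH}$. In that case, timing the original queries and asking untimed lotteries are interchangeable on hard instances, up to the factor $\Gamma\kappa$.

The same retailer shows that lotteries are essential.

**Theorem 5.3 (Separation without lotteries).** *For every $d\ge2$, collapsing boundary, $t_{\rm nd}\ge0$ and $u>0$, there are instances with $\|\theta^*\|_{\mathcal X}=u$ and $\rho(\theta^*)\to\infty$ on which choice-only learners restricted to $\mathcal X$ have time complexity at least*
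$$(1-o(1))\,\frac{T(u)}{I(u)}\,H_{\rm RT}.$$
*For $b\equiv a$, the factor $T(u)/I(u)$ equals $\sinh(2au)/(2au)$.*

This shows that the advantage identified in [1] can hold against every choice-only algorithm on the original queries, however adaptive.

### 5.2 Fixed-budget best-arm identification

For a fixed budget, we give a reduction that applies to every learner. It covers the elimination algorithm of [1] with any estimator and any design.

**Theorem 5.4 (Simulating response times from choices).** *Fix a collapsing boundary $b$, $t_{\rm nd}\ge0$, $\eta,\delta\in(0,1/2)$, $\bar U\ge3$, and a budget*
$$B\ge\bar t\,\big(|\mathcal X|\log(\bar U)/\eta\big)^C\log(1/\delta).$$
*For every trajectory learner with budget $B$, there is a choice-only learner with budget $(4\kappa+\eta)B$, constructed using $b$, $t_{\rm nd}$, $\bar U$, $\eta$ and $\delta$, with the following property. Suppose that $U\le\bar U$ and that the first learner errs with probability at most $\delta$ on $s\theta^*$ for every $s\in[1-\eta,1+\eta]$. Then the second errs with probability at most $5\delta^{1-\eta}$ on $\theta^*$.*

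The proof is in Appendix B.7. The choice-only learner asks a balanced version of each query and builds artificial evidence paths from the answers. The budget factor is $4+\eta$ in the EZ model and at most $2\pi+\eta$ in general. Rescaling appears because balanced queries reveal the direction of $\theta^*$ much more precisely than its length.

## 6 Conclusion and future work

We determined the largest first-order speed-up that response times can give over choices between lotteries in fixed-confidence best-arm identification. It is $(2-2/d)\kappa<\pi$. Exponential gains on hard instances therefore require a learner that cannot mix its options, as when the data have already been collected.

The results assume that people evaluate lotteries by expected utility, with the same noise and boundary as for other queries. This should be tested empirically. Our lower-order terms are large, so response times may still help considerably on easy instances or small budgets. The constant in Theorem 5.2 is a worst case over non-decision times, and we have not determined it for a fixed $t_{\rm nd}>0$. We also do not know whether the factor $4\kappa$ in Theorem 5.4 is optimal.

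## A Literature review

### A.1 Learning with and without response times

Li et al. [1] introduced response times into linear bandits, with guarantees for estimation and simulations for the bandit problem. Sawarni et al. [2] and Echenique et al. [3] analyze estimation from independently sampled queries. Fudenberg et al. [7] estimate the drift and a time-varying boundary, and Echenique et al. [8] use response times to identify average preferences across anonymous labelers. Our results concern one person who is queried adaptively.

For choices alone, Jun et al. [9] develop designs that favor weak preferences on a fixed query set. Ben Yahmed et al. [10] show that, in the leading term of regret and up to logarithmic factors, comparisons are as useful as direct rewards. There, good queries approach indifference automatically. In best-arm identification, the informative queries can have arbitrarily strong preferences.

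### A.2 Origins of the techniques

Utility balance is an established principle of choice design [11], and lotteries are a standard elicitation device [12]. Estimating and then verifying follows Karnin [13]. Our lower bounds use the change-of-measure method of [14].

The factor $\pi/2$ is familiar from estimating a Gaussian mean from one-bit measurements [15], and the efficiency of threshold crossings is known in decentralized estimation [16]. Theorem 3.1 places every collapsing boundary between these two cases. The representation (6) below extends the classical fact that the logistic law is a Gaussian scale mixture [18]. Theorem 3.2 is a dual, matrix form of the weighted Jung theorem, which concerns the expansion constant of Euclidean space [17]. We prove it directly.

## B Proofs

We use three published facts.

- **Anderson's inequality** [19]. Adding a deterministic path to a centered Gaussian process cannot increase the probability of a symmetric convex set of paths.
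- **The bridge formula** [20]. Let $\Lambda^w$ be Brownian local time at level $w$. For predictable $F\ge0$,
$$\mathbb E\int F_\tau\,d\Lambda^w_\tau=\int\mathbb E[F_\tau\mid W_\tau=w]\,(2\pi\tau)^{-1/2}e^{-w^2/2\tau}\,d\tau.$$
- **The Kiefer–Wolfowitz theorem** [21]. Every finite subset of $\mathbb R^d$ carries a design $\mu$ with $(q^\top\xi)^2\le d\|\xi\|^2_{A(\mu)}$ for all $\xi$ and all $q$ in the subset.

### B.1 Choices and decision times under a collapsing boundary

**Lemma B.1.** *For all $u$, we have $T(u)\le T_0$ and $\mathbb E_u[t^k]\le k!\,T_0^k$. For any adaptive queries, $n>0$ and $\eta\in(0,1]$, the first $\lfloor n\rfloor$ decision times sum to more than $(1+\eta)nT_0$ with probability at most $e^{-\eta^2n/4}$.*

*Proof.* Anderson's inequality gives $\mathbb P_u(t>\tau)\le\mathbb P_0(t>\tau)$. Together with the Markov property and the monotonicity of $b$, it also gives
$$\mathbb P_0(t>\tau+\tau')\le\mathbb P_0(t>\tau)\,\mathbb P_0(t>\tau').$$
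Integrating against $\tau^{k-1}/(k-1)!\,d\tau\,d\tau'$ yields $\mathbb E_0t^{k+1}/(k+1)!\le T_0\,\mathbb E_0t^k/k!$. This proves the moment bound. Hence $\mathbb E_ue^{rt}\le(1-rT_0)^{-1}$ for $0\le r<1/T_0$. Chernoff's bound with $rT_0=\eta/(1+\eta)$ gives $e^{-n(\eta-\log(1+\eta))}\le e^{-\eta^2n/4}$. ∎

*Proof of Theorem 3.1.* Put $R=|E_t|=b(t)$, which is a nonincreasing function of $t$ and is almost surely positive. Under $\mathbb P_0$, the choice is a fair sign independent of $t$. Girsanov's theorem gives
$$\frac{d\mathbb P_u}{d\mathbb P_0}=e^{ucR-u^2t/2}\tag{4}$$
on the stopped path. With Wald's identity, this yields
$$\psi(u)=\mathbb E_0[\sinh(uR)e^{-u^2t/2}],\qquad uT(u)=\mathbb E_0[R\sinh(uR)e^{-u^2t/2}],\qquad T_0=\mathbb E_0R^2.\tag{5}$$
Let $p_\tau(w)=(2\pi\tau)^{-1/2}e^{-w^2/2\tau}\,\mathbb P_0(t>\tau\mid W_\tau=w)$. Anderson's inequality for the Brownian bridge gives $p_\tau(w)\le p_\tau(0)$.

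**Step 1: Part (a).** Jensen's inequality gives $\kappa\ge1$, with equality when $b$ is constant. For the upper bound, take $u=0$ and put $\tau_0=\pi\beta^2/2$, so that $\mathbb E|W_{\tau_0}|=\beta$. Define
$$G_1(w)=\mathbb E|W_t-w|-\mathbb E|W_{t\wedge\tau_0}-w|,\qquad G_2(w)=\mathbb E|W_{\tau_0}-w|-\mathbb E|W_{t\wedge\tau_0}-w|.$$
Then $G_1(0)=G_2(0)$ and $G_2\ge0$. By Tanaka's formula and the bridge formula, $G_1(w)=\int_{\tau_0}^\infty p_\tau(w)\,d\tau$. Hence $G_1(w)\le G_1(0)$ for all $w$, and $G_1(w)=0$ for $|w|\ge b(\tau_0)$.

For $|w|<b(\tau_0)$, write
$$G_2(w)=\mathbb E\big[(|W_{\tau_0}-w|-|W_t-w|)\mathbf 1\{t\le\tau_0\}\big].$$
On this event $|W_t|\ge b(\tau_0)$, so $|W_t-w|$ is affine in $w$. Thus $G_2$ is convex and even on this interval, and $G_2(w)\ge G_2(0)$.

It follows that $G_1\le G_2$ everywhere. For a centered variable $Y$, we have $\int(\mathbb E|Y-w|-|w|)\,dw=\mathbb EY^2$. Integrating therefore gives $T_0\le\tau_0$, that is, $\kappa\le\pi/2$.

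For $b(\tau)=M(1-\tau)_+$, we have $t\le1$ and $t\to1$ almost surely. Dominated convergence gives $T_0\to1$ and $\beta\to\sqrt{2/\pi}$.

**Step 2: A mixture representation.** Apply the Itô–Tanaka formula to $\sinh(u|W_\tau|)e^{-u^2\tau/2}$ and to $|W_\tau|$. By (5) and the bridge formula,
$$\psi(u)=u\int_0^\infty e^{-u^2\tau/2}p_\tau(0)\,d\tau,\qquad\beta=\int_0^\infty p_\tau(0)\,d\tau .$$
With $W^\circ$ a standard Brownian bridge, scaling gives
$$\sqrt{2\pi\tau}\,p_\tau(0)=\mathbb P\big(\sqrt\tau\,|W^\circ_r|<b(r\tau)\text{ for all }r\in[0,1]\big).$$
The right side is nonincreasing in $\tau$, with limits $1$ at zero and $0$ at infinity. So it equals $\mathbb P(\Theta>\tau)$ almost everywhere, for some random variable $\Theta\in(0,\infty)$. Let $h(y)=\sqrt{2/\pi}\int_0^ye^{-r^2/2}dr$. Fubini's theorem gives
$$\psi(u)=\mathbb E\,h(u\sqrt\Theta),\qquad\beta=\sqrt{2/\pi}\;\mathbb E\sqrt\Theta.\tag{6}$$

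**Step 3: Part (b).** By (6), $\psi$ is odd and continuously differentiable, $\psi'>0$, $\psi'(0)=\beta$, and $\psi(u)\le\beta u$ for $u\ge0$. Since $R$ is nonincreasing in $t$, Chebyshev's association inequality gives $\mathbb E_0[Rt]\le\beta T_0$. For $u\ge0$, (5) then gives
$$\psi(u)\ge\mathbb E_0[uR(1-u^2t/2)]\ge\beta u-\tfrac\kappa2(\beta u)^3 .$$
Part (b) follows from $\kappa\le\pi/2$.

**Step 4: Part (c).** At $u=0$ we have $I(0)=\beta^2=T_0/\kappa$. By symmetry, let $u>0$, and define $y>0$ by $h(y)=\psi(u)$.

The quantity $yh'(y)$ is a concave function of $h(y)$ on $y\ge0$, because its derivative with respect to $h$ is $1-y^2$. So (6) and Jensen's inequality give $u\psi'(u)\le yh'(y)$. Comparing the Gaussian measure of a square with that of the disc of equal area gives Pólya's inequality, $1-h(y)^2\ge e^{-2y^2/\pi}$. Therefore
$$I(u)\le\frac2\pi\,\frac{y^2}{u^2}\,e^{-(1-2/\pi)y^2}.$$

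Next, both $R$ and $\sinh(uR)e^{-u^2t/2}/R$ are nonincreasing in $t$. The association inequality under the measure $R\,d\mathbb P_0/\beta$, together with (5), gives $uT(u)\ge\kappa\beta\psi(u)$. Concavity of $h$ in (6) gives $\beta u\ge\sqrt{2/\pi}\,y$. Jensen's inequality also gives
$$\psi(u)=\sqrt{2/\pi}\;y\int_0^1e^{-y^2r^2/2}dr\ge\sqrt{2/\pi}\;y\,e^{-y^2/6}.$$
Combining these bounds,
$$\frac{I(u)}{T(u)}\le\frac1\kappa\,e^{-(5/6-2/\pi)y^2}.$$
Finally, $5/6>2/\pi$, and $y\to\infty$ as $u\to\infty$. ∎

### B.2 Balancing a design

*Proof of Theorem 3.2.* Change signs so that $u_x=x^\top\theta\ge0$ for all $x$. Let $m=A\theta/(\theta^\top A\theta)$ and $\tilde x=x-u_xm$. Direct expansion gives
$$\theta^\top\tilde x=0,\qquad\sum_x\lambda_xu_x\tilde x=0,\qquad S=\sum_x\lambda_x\tilde x\tilde x^\top .$$
A query with $u_x=0$ is already balanced, and it keeps its weight.

The remaining weights, after normalization, lie in the polytope of designs $\mu$ on $\{x:u_x>0\}$ with $\sum_x\mu_xu_x\tilde x=0$. Since $\tilde x\in\theta^\perp$, this polytope has at most $d$ independent equality constraints, including normalization. Each vertex therefore has at most $d$ atoms. By linearity, it suffices to treat a vertex $\mu$.

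Let $M_k=\sum_x\mu_xu_x^k$, and define the balanced lottery
$$q_{xx'}=\frac{u_{x'}x-u_xx'}{u_x+u_{x'}}=\frac{u_{x'}\tilde x-u_x\tilde x'}{u_x+u_{x'}}.$$
Expanding over ordered pairs and using $\sum_x\mu_xu_x\tilde x=0$ gives
$$\sum_x\mu_x\tilde x\tilde x^\top=\sum_{x\ne x'}\frac{\mu_x\mu_{x'}(u_x+u_{x'})^2}{2M_2}\,q_{xx'}q_{xx'}^\top .$$
By Cauchy–Schwarz, $\sum_x\mu_x^2u_x^2\ge M_1^2/d$ and $M_1^2\le M_2$. The total weight on the right is thus
$$1+\frac{M_1^2-2\sum_x\mu_x^2u_x^2}{M_2}\le1+\Big(1-\frac2d\Big)\frac{M_1^2}{M_2}\le\Gamma .$$
Hence $S=A(\nu')$ for balanced weights $\nu'$ with $|\nu'|\le\Gamma$. Put any missing weight on the zero query and divide by $\Gamma$. ∎

### B.3 Estimation by bisection

*Proof of Theorem 3.3.* Set $\gamma=\epsilon/(300d)$ and $\zeta=\gamma^{1/3}$. Then $\zeta<0.1$, and $30\zeta^2\le\min\{0.27,\epsilon^{2/3}\}$. To *probe* a query, average $\lceil2\gamma^{-2}\log(6dJ/\alpha)\rceil$ choices. We use at most $3dJ$ probes, which gives the query bound. By Hoeffding's inequality, all probes are within $\gamma$ of their means with probability at least $1-\alpha$. Assume this event.

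If $|f(v)|\le1/4$, then (2) gives $|v|<1/2$ and $|f(v)|\ge3|v|/4$. In particular,
$$|f(v)|\le2\zeta\quad\Longrightarrow\quad|v-f(v)|\le3|f(v)|^3\le24\gamma.\tag{7}$$

**Bisection.** Consider a segment of queries along which $v=q^\top\phi$ increases and crosses a target $v_0\in\{0,\zeta\}$. Probe the midpoint, and stop if the result is within $4\gamma$ of $v_0$. Otherwise keep the half indicated by the result. Abstain if $J$ probes do not lead to a stop.

Since $|f(v_0)-v_0|\le\gamma$, each retained half contains the crossing. On stopping, (7) gives $|v-v_0|\le30\gamma$. Conversely, if $|v-v_0|\le\gamma$, then $|f(v)-v_0|\le3\gamma$, which forces a stop. So there is no abstention when $v$ ranges over an interval of length at most $2\bar U$.

**Step 1: Scales.** Choose $x_1,\dots,x_d\in\mathcal X$ with maximal absolute determinant. By Cramer's rule, every $x\in\mathcal X$ has coefficients in $[-1,1]$ in this basis. Probe each $x_i$, change its sign so that the result is nonnegative, and write $v_i=x_i^\top\phi$.

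If the result is at most $\zeta+4\gamma$, call it $\hat v_i$. Otherwise $v_i>\zeta$. In that case, bisect $\{px_i:p\in[0,1]\}$ with target $\zeta$, and set $\hat v_i=\zeta/p$ for the final $p$. In both cases,
$$|v_i-\hat v_i|\le30\zeta^2\max\{\zeta,\hat v_i\}.$$

**Step 2: Ratios.** Relabel so that $\hat v_1$ is largest. If $\hat v_1\le\zeta$, keep these estimates and take $s=1$. Otherwise let $s=v_1/\hat v_1$. Then $|s-1|\le30\zeta^2$, and $|v_i|\le2v_1$ for all $i$. For each $i>1$, bisect $\{(rx_1-x_i)/3:r\in[-2,2]\}$ with target $0$, and reset $\hat v_i=r\hat v_1$ for the final $r$.

In both cases, $|v_i-s\hat v_i|\le90\gamma$ for all $i$. Return the solution of $x_i^\top\hat\phi=\hat v_i$. It satisfies $\|\phi-s\hat\phi\|_{\mathcal X}\le90d\gamma\le\epsilon$. ∎

### B.4 Analysis of Algorithm 1

Write $g(\theta)=\rho(\theta)^{-1/2}$. This function is positively homogeneous. Since $\|\cdot\|_{A(\lambda)}\le\|\cdot\|_{\mathcal X}$, (1) shows that
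$$\|\theta-\tilde\theta\|_{\mathcal X}<g(\theta)\ \Longrightarrow\ \tilde\theta\text{ has the same unique best arm, and }|g(\theta)-g(\tilde\theta)|\le\|\theta-\tilde\theta\|_{\mathcal X}.\tag{8}$$

**Lemma B.2 (Verification weights).** *Let $\eta\le1/32$, let $\hat\phi$ have a unique best arm, and put $\hat\rho=\rho(\hat\phi)$. There are weights $w$ on at most $2d^2$ lottery queries such that*
$$\max\{\hat\rho,1/\eta\}\le|w|\le(1+C\eta)\Gamma\hat\rho+C(d/\eta+\eta^{-6}),$$
*and the following hold.*

*(i) $\|\phi'-\hat\phi\|_{A(w)}\ge1$ for all $\phi'\in\operatorname{Alt}(\hat\phi)$.*

*(ii) $\sum_qw_q(q^\top\hat\phi)^6\le\eta^2$.*

*(iii) $(q^\top\xi)^2\le\eta\|\xi\|_{A(w)}^2$ for all $\xi$ and all $q$ in the support of $w$.*

*Proof.* Let $\lambda$ attain (1) for $\hat\phi$, and let $\hat U=\|\hat\phi\|_{\mathcal X}$.

**Case 1: $(\hat\rho+d/\eta)\hat U^6\le\eta^2$.** Take $w=\hat\rho\lambda+(d/\eta)\mu$, where $\mu$ is a Kiefer–Wolfowitz design on $\mathcal X$. Properties (i)–(iii) and the bounds on $|w|$ are immediate.

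**Case 2: Otherwise.** Let $\lambda'$ mix $(1-\eta)\lambda$ with weight $\eta$ on a query attaining $\hat U$. Put $A=A(\lambda')$, $a_0=\|\hat\phi\|_A\ge\sqrt\eta\,\hat U$, and $m=A\hat\phi/a_0^2$. By Cauchy–Schwarz, $a_0m\in\mathcal Q$. Let $\epsilon_0=\min\{a_0,\eta\}$, and let $\nu$ be the design of Theorem 3.2 for $\lambda'$ and $\hat\phi$. Take $w$ to be the sum of three parts:

- weight $w_0=(\eta\epsilon_0)^{-2}$ on the calibration query $\epsilon_0m$;
- the weights $\Gamma\hat\rho(1-\eta)^{-3}\nu$;
- $d/\eta$ times a Kiefer–Wolfowitz design on the support of $\nu$.

Only the calibration query contributes to (ii), and it contributes $w_0\epsilon_0^6\le\eta^2$. Property (iii) follows from the third part and $w_0\ge1/\eta$.

For (i), let $\phi'\in\operatorname{Alt}(\hat\phi)$ and $s=m^\top\phi'$. If $s<1-\eta$, the calibration query contributes $(1-s)^2/\eta^2\ge1$ to the squared norm. Otherwise $\phi'/s\in\operatorname{Alt}(\hat\phi)$. Since $\nu$ is balanced,
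$$\Gamma\|\phi'-\hat\phi\|^2_{A(\nu)}\ge\phi'^\top S\phi'=s^2\|\phi'/s-\hat\phi\|_A^2\ge(1-\eta)^3/\hat\rho ,$$
so the second part contributes at least $1$.

The case assumption gives $\hat U^{-2}\le(\eta\hat\rho+d)^{1/3}/\eta$. Hence
$$w_0\le\eta^{-4}+\eta^{-3}\hat U^{-2}\le\eta^{-4}+(\eta\hat\rho+d)^{1/3}(\eta^{-6})^{2/3}\le\eta\hat\rho+d+2\eta^{-6},$$
which gives the bounds on $|w|$.

In both cases, Carathéodory's theorem reduces the support, apart from the calibration query, to $d(d+1)/2+1$ points without changing $A(w)$ or $|w|$. The arguments for (ii) still apply. ∎

*Proof of Theorem 4.1.* Consider one verification, conditionally on the past. Write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the $w$-weighted inner product and norm. Put $\hat v_q=q^\top\hat\phi$ and $e_q=q^\top(\phi-\hat\phi)$, and apply $f$ coordinatewise. Any vector of the form $e'_q=q^\top\xi$ with $\|e'\|_w\le1$ has $(e_q')^2\le\eta$ by (iii). So (2) and (ii) give
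$$\|f(\hat v+e')-\hat v-e'\|_w\le\big\|4|\hat v|^3+4|e'|^3\big\|_w\le4\eta+4\eta\|e'\|_w.\tag{9}$$

**Step 1: Wrong estimates are rejected.** Suppose the best arm of $\hat\phi$ is not $z^*$. Then $\|e\|_w\ge1$ by (i). Put $e'=e/\|e\|_w$. Monotonicity of $f$ and (9) give
$$\langle f(\hat v+e)-\hat v,e'\rangle_w\ge\langle f(\hat v+e')-\hat v,e'\rangle_w\ge1-8\eta .$$
Acceptance therefore requires $\langle\hat c-\mathbb E\hat c,e'\rangle_w\le-(1-16\eta)$. The left side is a centered weighted sum of independent signs whose squared coefficients sum to at most $1/n$. Hoeffding's inequality bounds the probability by $e^{-n(1-16\eta)^2/2}\le\delta2^{-j}$. Summing over $j$ proves $\delta$-correctness.

**Step 2: Accurate estimates are accepted.** Suppose $\hat\phi$ is $\epsilon$-accurate and $|w|\epsilon^2\le\eta^2$. Hölder's inequality and (ii) give $\|\hat v\|_w\le(|w|\eta)^{1/3}$. Thus
$$\|e\|_w\le\epsilon\sqrt{|w|}+\epsilon^{2/3}\|\hat v\|_w\le2\eta .$$
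By (9), $\|\mathbb E\hat c-\hat v\|_w\le7\eta$. Also $\mathbb E\|\hat c-\mathbb E\hat c\|_w^2\le2d^2/n$. By Markov's inequality, rejection has probability at most $2d^2/(n\eta^2)\le\alpha/4$.

In this situation $\epsilon\le\eta g(\hat\phi)$ and $\epsilon^{2/3}\le\eta$, by the lower bounds on $|w|$. Applying (8) at $s\hat\phi$ gives $\hat\rho\le(1+2\eta)^2\rho(\phi)$.

**Step 3: Total time.** With probability at least $1-\alpha/2$, every call to Theorem 3.3 succeeds. If $\bar U\ge U$ and $\epsilon\le g(\phi)/2$, a successful call returns an estimate with the correct best arm and $\hat\rho\le16\rho(\phi)$, by (8). The first verification thus occurs by a round $k_0$ with
$$2^{k_0}\le C\Big(\log(2+U)+\eta^{-1}\sqrt{\rho(\phi)+d/\eta+\eta^{-6}}\Big).$$
Estimation up to that round takes at most $N_0/\alpha$ queries. By Step 2, the first verification accepts except with probability $\alpha/4$. The total number of queries is then at most
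$$N=\Big[2(1+C\eta)\Gamma\rho(\phi)+C(d/\eta+\eta^{-6})\Big]\log\frac2\delta+\frac{N_0}\alpha,$$
after enlarging $N_0$. We may assume $N\ge32/(\alpha\eta^2)$. By Lemma B.1, these queries take at most $(1+\eta)N\bar t$ seconds, except with probability $\alpha/4$. The identity $2\rho(\phi)\bar t=\kappa H^*$ gives the stated bound.

Finally, every round $k\ge k_0$ stops the algorithm with conditional probability at least $1/2$. So it stops almost surely. ∎

### B.5 Time complexity with response times

**Lemma B.3 (Evidence streams).** *(a) A response-time learner can generate independent Brownian motions $Y_x$, $x\in\mathcal X$, with drifts $x^\top\theta^*$. Each answer to $x$ extends $Y_x$ by its decision time.*

*(b) Such streams can generate the evidence for any adaptive sequence of lottery queries. One unit of evidence time consumes at most one unit of total stream length.*

*Proof.* By (4), the law of the evidence path given $(c,t)$ does not depend on the drift. Sample from that law and concatenate the paths. This proves (a).

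For $q=\sum_x\alpha_xx$, use the unread parts of the streams and an independent standard Brownian motion $W'$ to form
$$\sum_x\operatorname{sgn}(\alpha_x)\,Y_x(|\alpha_x|\tau)+W'\Big(\big(1-\textstyle\sum_x|\alpha_x|\big)\tau\Big).$$
This has unit variance per unit time and drift $q^\top\theta^*$. By the strong Markov property, the parts that remain unread after the decision are again independent Brownian motions. This proves (b). ∎

*Proof of Theorem 5.1.* Write $L=\log(1/\delta)$.

**Lower bound.** Suppose a family of $\delta$-correct trajectory learners stops by time $HL$ with probability tending to one. Halt it at that time. Let $N$ be the number of queries whose evidence has started to accumulate, let $\tilde t_j$ be their observed durations, and put $D=\mathbb E\sum_j\tilde t_j$.

We have $Nt_{\rm nd}+\sum_j\tilde t_j\le HL$. Lemma B.1 gives $D\le T_0\,\mathbb EN$. Hence $D\le HLT_0/\bar t$.

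For $q=\sum_x\alpha_xx\in\mathcal Q$, Cauchy–Schwarz gives $qq^\top\preceq\sum_x|\alpha_x|xx^\top$. So $\mathbb E\sum_j\tilde t_jq_jq_j^\top\preceq DA(\lambda)$ for some design $\lambda$ on $\mathcal X$. By Girsanov's theorem, the Kullback–Leibler divergence of the observations under $\theta^*$ from those under $\theta'$ is at most $D\|\theta^*-\theta'\|^2_{A(\lambda)}/2$.

Suppose $\theta'$ has a different unique best arm. Recommending $z^*$ in time has probability $1-o(1)$ under $\theta^*$ and at most $\delta$ under $\theta'$. The divergence is thus at least $(1-o(1))L$, uniformly in $\theta'$. Such $\theta'$ are dense in $\operatorname{Alt}(\theta^*)$, so (1) gives $D\ge(2-o(1))\rho(\theta^*)L$. Therefore $H\ge H^*$.

**Upper bound.** Read length $\sqrt L$ of every stream in Lemma B.3, and fit $\hat\theta$ by least squares. Then $\hat\theta\to\theta^*$ in probability. If $\hat\theta$ has a unique best arm, let $\lambda$ attain (1) for it. Put $w=\rho(\hat\theta)\lambda$ and $n=2(1-\eta)^{-2}\log(2/\delta)$. Read a further length $nw_x$ of $Y_x$, and let $\hat u_x$ be its average slope.

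Recommend the best arm of $\hat\theta$ if $\sum_xw_x(\hat u_x-x^\top\hat\theta)^2\le\eta^2$. In all other cases, run Algorithm 1 at level $\delta/2$ on choices generated by Lemma B.3(b).

If that arm is wrong, the true and predicted slopes are at least $1$ apart in $\|\cdot\|_w$. The noise in that direction is $\mathcal N(0,1/n)$, so acceptance has probability at most $\delta/2$. The learner is therefore $\delta$-correct.

At $\theta^*$, the test accepts with probability tending to one, and $\rho(\hat\theta)\to\rho(\theta^*)$ by (8). By the strong law of large numbers, reading length $\ell$ of $Y_x$ takes at most $(1+\eta)(1+t_{\rm nd}/T(x^\top\theta^*))\ell+O_{\mathbb P}(1)$ seconds, uniformly in $\ell$. Summing over $x$ and letting $\eta\to0$ gives the bound. ∎

### B.6 The exact value and the separation without lotteries

*Proof of Theorem 5.2.* By (3) and Theorem 5.1, every instance with $\rho(\theta^*)\ge K$ satisfies
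$$\frac{H_{\rm CH}}{H_{\rm RT}}\le\frac{H_{\rm CH}}{H_{\rm TR}}\le(1+C\eta)\Gamma\kappa+\frac{CT_0(d/\eta+\eta^{-6})}{K}.$$
Let $K\to\infty$ and then $\eta\to0$. It remains to prove $V(d,b)\ge\Gamma\kappa$.

**Step 1: The instance.** Let $e_i$ be the standard basis vectors and $\mathbf 1$ their sum. For $u>0$ and small $\Delta>0$, take
$$\mathcal X=\{e_1,\dots,e_d\},\qquad z^*=\frac{1+\Delta}d\mathbf 1,\qquad\mathcal Z=\{0,e_1,\dots,e_d,z^*\},\qquad\theta^*=u\mathbf 1 .$$
The gap between $z^*$ and $e_i$ is $u\Delta$, and $d\|z^*-e_i\|_2^2=d-1+\Delta^2$. The uniform design in (1) gives $\rho(\theta^*)\le(d-1+\Delta^2)/(u\Delta)^2$. By Theorem 5.1, as $\Delta\to0$,
$$H_{\rm RT}\le(1+o(1))\,\frac{2(d-1)}{(u\Delta)^2}\Big(1+\frac{t_{\rm nd}}{T(u)}\Big).\tag{10}$$
Put $\Delta'=\Delta+\Delta^2$ and
$$\theta^i=\theta^*+u\Delta'\,\frac{de_i-\mathbf 1}{d-1}.$$
The unique best arm under $\theta^i$ is $e_i$. Since $\|\theta^i-\theta^*\|_{\mathcal X}=u\Delta'$, we have $\rho(\theta^*)\to\infty$.

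**Step 2: Information per second.** For $q\in\mathcal Q$, let $\sigma=\mathbf 1^\top q$. Splitting $q$ into positive and negative parts shows that $\|q\|_2^2\le(1+\sigma^2)/2$. Therefore
$$\frac1d\sum_i\big(q^\top(\theta^i-\theta^*)\big)^2=(u\Delta')^2\,\frac{d\|q\|_2^2-\sigma^2}{(d-1)^2}\le(u\Delta')^2\,\frac{d(1+\sigma^2)}{2(d-1)^2}.\tag{11}$$
By Theorem 3.1(b), the divergence between choices at drifts $v$ and $v+r$ is $(1+o(1))I(v)r^2/2$ as $r\to0$, uniformly over $|v|\le u$. Averaged over $i$, the divergence of one choice is thus at most $D_0T(q^\top\theta^*)$, where
$$D_0=(1+o(1))\,\frac{(u\Delta)^2d}{4(d-1)^2}\,F(u),\qquad F(u)=\sup_{|\sigma|\le1}(1+\sigma^2)\frac{I(u\sigma)}{T(u\sigma)} .$$

**Step 3: From information to time.** Fix $\Delta$. Suppose a family of $\delta$-correct choice-only learners stops by time $HL$ with probability tending to one, where $L=\log(1/\delta)$. Call $\sum_jT(q_j^\top\theta^*)$ the nominal time. It is a function of the queries alone. Halt the learner before any query that would take the nominal time above $(1+\eta)HL$.

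The halted learner asks $O(L)$ queries, because $T$ is bounded away from zero on $[-u,u]$. Under $\theta^*$, its total decision time minus its nominal time is a martingale with variance $O(L)$, by Lemma B.1. So, with probability tending to one, halting can occur only after real time $HL$.

The halted learner therefore recommends $z^*$ with probability $1-o(1)$ under $\theta^*$, and with probability at most $\delta$ under each $\theta^i$. The chain rule, averaged over $i$, gives $(1-o(1))L\le D_0(1+\eta)HL$. Hence $H_{\rm CH}\ge1/D_0$.

**Step 4: Limits.** Combine this with (10) and let $\Delta\to0$. This gives
$$V(d,b)\ge\frac{\Gamma}{F(u)\,(1+t_{\rm nd}/T(u))}.$$
Apply Theorem 3.1(c) separately to $|\sigma|\le u^{-1/2}$ and $|\sigma|>u^{-1/2}$. It gives $\limsup_{u\to\infty}F(u)\le1/\kappa$. Letting $t_{\rm nd}\to0$ and then $u\to\infty$ proves $V(d,b)\ge\Gamma\kappa$. The remaining claims follow from Theorem 3.1(a). ∎

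*Proof of Theorem 5.3.* Use the same instance. For $q=e_j$, the left side of (11) equals $(u\Delta')^2/(d-1)$. The average divergence per query is thus $(1+o(1))I(u)(u\Delta)^2/(2(d-1))$. Repeat Step 3 with nominal time $t_{\rm nd}+T(u)$ per query. The time complexity is at least
$$(1-o(1))\,\frac{2(d-1)(t_{\rm nd}+T(u))}{I(u)(u\Delta)^2}.$$
Dividing by (10) gives the claim. For $b\equiv a$, we have $T(u)=a\tanh(au)/u$ and $I(u)=a^2/\cosh^2(au)$. ∎

### B.7 Simulation under a fixed budget

*Proof of Theorem 5.4.* We take $\eta$ below a small universal constant and prove the result with budget $(4\kappa+C\eta)B$ and error $5\delta^{1-2\eta}$. Rescaling $\eta$ gives the statement.

Put $n=B/\bar t$, $L=\log(1/\delta)$, $\omega=c_0\eta\sqrt{L/n}$ and $\epsilon=\omega^{3/4}$, where $c_0$ is a small universal constant. The budget assumption makes $n/L$ exceed any fixed polynomial in $|\mathcal X|$, $\log\bar U$ and $1/\eta$ that we need.

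**Step 1: Balanced substitutes.** Run Theorem 3.3 with accuracy $\epsilon$ and failure probability $\delta$. Since $\epsilon^{-2}\le C\eta^{-3/2}(n/L)^{3/4}$, this takes at most $\eta n$ queries. Condition on an $\epsilon$-accurate output $\hat\phi$.

If $\|\hat\phi\|_{\mathcal X}\ge\epsilon^{2/3}$, let $x_1$ attain this norm, and set
$$q_x=\frac12\Big(x-\frac{x^\top\hat\phi}{x_1^\top\hat\phi}x_1\Big),\qquad\bar\phi=\hat\phi,\qquad s_1=\frac{x_1^\top\phi}{x_1^\top\hat\phi}.$$
Then $q_x\in\mathcal Q$ is balanced for $\hat\phi$, so $|q_x^\top\phi|\le\epsilon$. Also $|s_1-1|\le2\epsilon^{1/3}\le\eta$. Otherwise set $q_x=x/2$, $\bar\phi=0$ and $s_1=1$, in which case $|q_x^\top\phi|\le2\epsilon^{2/3}$.

In both cases, $v_x=q_x^\top\phi$ and $v'_x=v_x/s_1$ satisfy
$$2v'_x+x^\top\bar\phi=x^\top\phi/s_1,\qquad v_x^2+|v_x-v'_x|\le C\omega.\tag{12}$$

**Step 2: The simulator.** To produce a *segment* for $x$, ask $q_x$ and observe $c$. Then sample a driftless Brownian path from $0$ until it leaves $(-1,1)$, conditioned to leave at $c$. Concatenate the segments for $x$ into a path $P_x$, generating them only when needed. Define
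$$Y_x(\tau)=\frac\beta2P_x(4\tau/\beta^2)+\frac{x^\top\bar\phi}\beta\,\tau .$$
Feed these streams to the trajectory learner through Lemma B.3(b), using $b$ and $t_{\rm nd}$ to compute its decisions and its clock. Return its recommendation. Give up if more than $N=\lceil4\kappa(1+5\eta)n\rceil$ segments are needed. Let $\mathcal F$ be the event of giving up or recommending a wrong arm.

**Step 3: An ideal simulator.** Suppose instead that each segment for $x$ were a Brownian motion with drift $v'_x$, stopped on leaving $(-1,1)$. By (12), $Y_x$ would be a Brownian motion with drift $x^\top\theta^*/s_1$. Without the limit on segments, the learner would face exactly the instance $\theta^*/s_1$. It would err with probability at most $\delta$.

Its total evidence time is at most $(1+\eta)nT_0$, except with probability $e^{-\eta^2n/4}\le\delta$. Indeed, evidence time above $nT_0$ within budget $B$ requires $t_{\rm nd}>0$ and fewer than $n$ queries, so Lemma B.1 applies. The learner thus consumes segment time at most $4\kappa(1+\eta)n$.

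An ideal segment has duration $t'$ with mean $\tanh(v'_x)/v'_x\ge1-\eta/2$ and second moment at most $2$. Hence $\mathbb E\min\{t',1/\eta\}\ge1-\eta$. Pad the sequence to $N$ segments if necessary. By Azuma's inequality, their truncated durations sum to at least $(1-2\eta)N$, except with probability $e^{-2\eta^4N}\le\delta$.

At most $|\mathcal X|$ segments are unfinished at any moment. A request for segment $N+1$ would therefore mean that the consumed time is at least
$$(1-2\eta)N-|\mathcal X|/\eta>4\kappa(1+\eta)n .$$
Consequently $\mathbb P_{\rm ideal}(\mathcal F)\le3\delta$.

**Step 4: Change of measure.** Relative to a driftless segment, the actual segment has density $1+cf(v_x)$. The ideal segment has density $\exp(cv'_x-(v_x')^2t'/2)$. By (2) and (12), their log ratio $\ell$ satisfies $|\ell|\le C\omega(1+t')$. Also $\mathbb E_{\rm ideal}\,\ell\le0$.

Lemma B.1 with $b\equiv1$ gives $\mathbb E_{\rm ideal}(t')^k\le k!$. Since $\omega/\eta$ is small,
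$$\mathbb E_{\rm ideal}\,e^{\ell/\eta}\le1+\frac1{2\eta^2}\,\mathbb E_{\rm ideal}\big[\ell^2e^{|\ell|/\eta}\big]\le1+C\omega^2/\eta^2 .$$
This holds conditionally for each of the at most $N$ segments. Hölder's inequality now gives
$$\mathbb P(\mathcal F)\le\mathbb P_{\rm ideal}(\mathcal F)^{1-\eta}\exp(CN\omega^2/\eta)\le3\delta^{1-\eta}e^{\eta L}=3\delta^{1-2\eta},$$
where we used $N\le Cn$ and chose $c_0$ small.

**Step 5: Real time.** The simulator asks at most $N+\eta n$ queries. By Lemma B.1, they take at most $(1+\eta)(N+\eta n)\bar t\le(4\kappa+C\eta)B$ seconds, except with probability $\delta$. Adding this probability and the failure probability in Step 1 bounds the total error by $5\delta^{1-2\eta}$. ∎
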